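\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\begin{document}

\title{On the Product Rule and Feature Concatenation:\\ a Proof by Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cicconet related the product rule for combining classifiers to
(1)~the MAP classifier,
(2)~a weighted nearest-center rule, and
(3)~Gaussian classification of the concatenated features.
We give a short proof of the third and main result, with no computation of
block inverses or determinants and no characteristic functions. The two
densities being compared have the same moments up to order two, and the
logarithm of their ratio is a quadratic polynomial. This forces them to be
equal. The other two results are included for completeness.
\end{abstract}

\noindent\textbf{Keywords:} Classifier Combination; Product Rule; Moment Matching.

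\section{Introduction}

When an object is described by several feature vectors, one may give all of them
to a single classifier, or give each to its own classifier and merge the
outputs. The \emph{product rule} merges them by multiplication.

How well this works depends on the task. The product was the best way of
combining linear classifiers in the experiments on digits of
\cite{Breukelen1998}, whereas the experiments of \cite{Kittler1998} favored the
sum.

As for theory, Kittler \emph{et al} \cite{Kittler1998} obtain the rule from
independence of the features within each class. Cicconet \cite{Cicconet2013}
proves three facts about it. We regard the last as the main one: for Gaussian
classifiers and features that are uncorrelated within each class, multiplying
the confidences has the same effect as concatenating the features.

Behind this is the classical factorization of a normal density with
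block-diagonal covariance, for which there are two usual proofs. The one in
\cite{Cicconet2013} inverts the covariance by blocks, splits the quadratic form,
and factors the determinant to match the constants. The other computes a
characteristic or moment generating function and appeals to the uniqueness
theorem for that transform \cite{Bertsekas2002,Lowther2021}.

Below we prove the three facts in their original order and generality. The first
two follow at once from the definitions, and our arguments for them are those of
\cite{Cicconet2013}. For the third, we replace the computations by the
observation that $(a-b)(\log a-\log b)>0$ for distinct positive numbers $a,b$.

The ingredients are known. Comparison with an independent pair having the same
moments is used by Bertsekas and Tsitsiklis \cite{Bertsekas2002}. Exchanging two
densities under the integral of a quadratic log-density is the device in the
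standard proof that the normal law maximizes entropy
\cite[Theorem~8.6.5]{Cover2006}. The integral we use is the Jeffreys divergence,
whose expression through moments in an exponential family can be found in
\cite[Proposition~1]{Nielsen2021}. Our contribution is only to apply these ideas
to the concatenation result. None of the cited theorems is assumed.

\section{Theoretical Facts}

\begin{definition}
Let $X$ and $Y$ be feature vectors with values in $\mathbb{R}^{d_X}$ and
$\mathbb{R}^{d_Y}$, and let $C\in\{c_1,\ldots,c_K\}$ be the class. Given
\emph{confidence functions} $p_{X,k}$ and $p_{Y,k}$, the \emph{product rule}
labels an observation $(x,y)$ with a class $c_k$ that maximizes
$p_{X,k}(x)\,p_{Y,k}(y)$.
\end{definition}

We call two rules \emph{equivalent} if they have the same set of optimal classes
at every observation.

\begin{definition}
The \emph{MAP classifier} labels $(x,y)$ with a class $c_k$ that maximizes
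$p(x,y\mid c_k)\,P(C=c_k)$, where $p(\cdot\mid c_k)$ denotes a density
conditioned on $C=c_k$.
\end{definition}

\begin{definition}
For $\mu\in\mathbb{R}^d$ and a positive definite $d\times d$ matrix $\Sigma$,
the \emph{normal density with mean $\mu$ and covariance $\Sigma$} is
\begin{equation*}
\varphi_{\mu,\Sigma}(z)=(2\pi)^{-d/2}\,|\Sigma|^{-1/2}\,
e^{-\frac12(z-\mu)^\top\Sigma^{-1}(z-\mu)}\text{ .}
\end{equation*}
\end{definition}

We need only two things about this function. Its logarithm is a polynomial of
degree two, and, as its name says, it has total mass $1$, mean $\mu$ and
covariance $\Sigma$. (For the latter, the substitution $z=\mu+\Sigma^{1/2}w$
turns $\varphi_{\mu,\Sigma}(z)\,dz$ into
$\prod_i(2\pi)^{-1/2}e^{-w_i^2/2}\,dw_i$, which has mass $1$, mean $0$ and
covariance $I$.)

\begin{fact}\label{fact:map}
If the classes are equally likely and $X,Y$ are independent given the class,
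then the MAP classifier is equivalent to the product rule with
$p_{X,k}(x)=p(x\mid c_k)$ and $p_{Y,k}(y)=p(y\mid c_k)$.
\end{fact}
\begin{proof}
By independence we may take $p(x,y\mid c_k)=p_{X,k}(x)\,p_{Y,k}(y)$. The two
scores then differ by the factor $1/K$, which is common to all classes.
\end{proof}

\begin{fact}\label{fact:distance}
For $Z\in\{X,Y\}$, let $p_{Z,k}(z)=e^{-\|z-\mu_{Z,k}\|^2/(2\sigma_{Z,k}^2)}$,
where $\mu_{Z,k}\in\mathbb{R}^{d_Z}$ and $\sigma_{Z,k}>0$. Then the product rule
is equivalent to choosing $k$ with the least value of
\begin{equation*}
D_k=\frac{\|x-\mu_{X,k}\|^2}{\sigma_{X,k}^2}
   +\frac{\|y-\mu_{Y,k}\|^2}{\sigma_{Y,k}^2}\text{ .}
\end{equation*}
\end{fact}
\begin{proof}
The product of the confidences is $e^{-D_k/2}$, which is strictly decreasing in
$D_k$.
\end{proof}

\begin{fact}[Main result]\label{fact:concatenation}
For $Z\in\{X,Y\}$, let $p_{Z,k}=\varphi_{\mu_{Z,k},\Sigma_{Z,k}}$, where
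$\mu_{Z,k}\in\mathbb{R}^{d_Z}$ and $\Sigma_{Z,k}$ is the (nonsingular)
covariance of $Z$ in the class $c_k$. Assume that $X$ and $Y$ are uncorrelated
in each class, so that the covariance of $(X,Y)$ in $c_k$ is the positive
definite matrix
\begin{equation*}
\Sigma_k=\begin{bmatrix}\Sigma_{X,k}&0\\0&\Sigma_{Y,k}\end{bmatrix}\text{ ,}
\end{equation*}
and write $\mu_k=(\mu_{X,k},\mu_{Y,k})$. Then, for all $k$, $x$ and $y$,
\begin{equation}\label{eq:main}
p_{X,k}(x)\,p_{Y,k}(y)=\varphi_{\mu_k,\Sigma_k}(x,y)\text{ .}
\end{equation}
In particular, the product rule is equivalent to maximizing the Gaussian
confidence of the concatenated vector.
\end{fact}
\begin{proof}
Call the left side of \eqref{eq:main} $f$ and the right side $g$. Being the
density of an independent pair with marginals $p_{X,k}$ and $p_{Y,k}$, $f$ has
mean $\mu_k$ and covariance $\Sigma_k$, just as $g$ does. So every polynomial of
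degree at most two has the same finite integral against $f$ as against $g$. One
such polynomial is $\log f-\log g$, and hence
\begin{equation*}
\int(f-g)(\log f-\log g)=0\text{ .}
\end{equation*}
The integrand is continuous, nonnegative, and positive wherever $f\neq g$.
Therefore $f=g$ everywhere.
\end{proof}

In \cite{Cicconet2013} the Gaussian confidences are printed with $(2\pi)^{d}$ in
the denominator instead of $(2\pi)^{d/2}$. Multiplying both sides of
\eqref{eq:main} by $(2\pi)^{-(d_X+d_Y)/2}$ gives the identity with those
constants.

\section{Discussion}

The computational proof of Fact~\ref{fact:concatenation} checks separately that
the exponents agree and that the constants agree, by means of three identities
for block matrices. Here a single integral settles both, and no coefficient of
$\log f-\log g$ is ever examined. Unlike the proof by transforms, the argument
needs neither a formula for the transform nor a uniqueness theorem. It does use
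the mass, mean and covariance of a normal density, which the purely algebraic
proof does not. Since that proof was already short, the gain is a modest one:
once the meaning of the parameters $\mu$ and $\Sigma$ is known, nothing is left
to compute.

No generality is lost. The covariances may vary with the class and need not be
diagonal within a feature vector. Only the classifiers are required to be
Gaussian: the independent pair in the proof is auxiliary, and the actual
features may be non-normal and dependent. For $N$ pairwise uncorrelated feature
vectors, the proof is the same with ``$N$-tuple'' in place of ``pair''.

Finally, moments also show why the hypothesis cannot be dropped. The left side
of \eqref{eq:main} always has zero cross-covariance, so it can equal
$\varphi_{\mu_k,\Sigma_k}$ only if the off-diagonal blocks of $\Sigma_k$ vanish.
For correlated features, the same proof identifies the product rule as the
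Gaussian classifier on the concatenated vector with those blocks replaced by
zero.

\end{document}
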